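# A Sharp Exponent for Fixed Linear Sketches in Approximate Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many generalized moments are needed to approximately maximize an objective built from non-local rules. We consider strings of $N$ bits and any number of rules, each fixing at most $w$ bits at arbitrary positions. One linear sketch must serve all such objectives, with an additive error equal to a fixed fraction $\epsilon\in(0,1)$ of the total absolute reward. As $w$ and $N/w$ tend to infinity, the least number of rows is
$$(N/w)^{(\alpha+o(1))w},\qquad \alpha=\frac{2}{3\sqrt3}=0.3849\ldots$$
The lower bound holds for every decoder of the exact sketch, even with positive rewards and after thresholding at a fixed percentile below 100. For nonnegative objectives, Monte-Carlo Compressive Optimization attains the upper bound with a new sketch, whereas truncation of the Walsh expansion has exponent $1/2$. Both bounds come from one extremal problem for polynomials, whose transition we locate within $O(w^{1/3})$.

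## Introduction

Many optimization methods replace an objective by a short summary and then search the summary for a good solution. The summary can be much smaller than the objective, because it only has to retain the location of a large value. It is natural to ask how small it can be.

Monte-Carlo Compressive Optimization (MCCO), introduced by Chevalier, Yamaguchi, Roga and Takeoka [1], makes this question concrete. Its objectives reward occurrences of patterns, possibly with wildcards, which are unknown to the solver. Its summary is a linear sketch. The finite-sample guarantee of Ref. [1] assumes that the exact sketch preserves the maximum, and the authors leave open a quantitative description of the sketches that do so. For truncated Walsh expansions they give a sufficient condition, namely that the discarded coefficients have small $\ell_1$ mass. For rules fixing at most $w$ bits, this condition gives a small additive error once the moments of degree slightly above $w/2$ are kept.

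Approximation theory suggests that much less might suffice. A single rule has a uniform approximation of degree $O(\sqrt w)$ [2,3]. The pattern matrix method [4] gives the corresponding lower bound $(N/w)^{\Omega(\sqrt w)}$, and only for linear surrogates that are accurate at every string. Two results for unrestricted decoders are close to ours. Chou, Golovnev, Sudan and Velusamy [5] use instances with matching first moments to prove $\Omega(\sqrt N)$ space bounds for randomized sketches of constraint satisfaction problems. Plevrakis, Ragavan and Weinberg [6] perturb a graph inside the kernel of the queries, and show that deterministic algorithms need $\Omega(N)$ cut queries to approximate Max-Cut within a fixed ratio above $1/2$. Recent work on surrogates for black-box optimization [7] settles a different question, the number of noisy samples needed to estimate a bounded low-degree polynomial everywhere. To our knowledge, the exponent of the sketch size for rule objectives was not known, even up to a constant factor.

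In this work, we show that the critical degree is $2w/(3\sqrt3)$. Above it, reweighted Walsh moments locate a nearly optimal string. Below it, every sketch of the corresponding size fails almost completely: the optimum collects nearly all the reward, and the decoder collects almost none. We also show, for every fixed $w$, that no sketch with $o(N^{d+1})$ rows improves on the error of the moments of degree $d$ by more than a factor $2+o(1)$.

Several of our tools are borrowed. Averaging a projection is a classical argument for widths [8]. Complex analysis has been applied to polynomials with bounded coefficients and a multiple zero [9], and to the linear programs of population recovery [10,11]. Positivity of a difference of boundary measures is the usual criterion in weighted polynomial approximation [12]. Our extremal polynomials are built with Hörmander's estimate [13].

The scope of this paper is a sketch fixed in advance, with a guarantee for every objective in the class. The lower bounds concern the exact sketch and use patterns of length $N$. They do not cover a random sketch that only has to succeed with high probability on each objective separately.

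The Methods define the class, the extremal problem and the reweighted sketch. The Theoretical Analysis contains the bounds, and the Discussion compares them with truncation and with rules of known width. The Supplementary Information gives an integral representation (Section 1) and constructs the extremal polynomials (Section 2).

## Methods

### The class of objectives

Following Ref. [1], a rule is a pattern $r\in\{0,1,*\}^{k_r}$, with $k_r\le N$, and a reward $\omega_r\in\mathbb R$. The objective $f(x)$, for $x\in\{0,1\}^N$, receives $\omega_r$ for each occurrence of $r$ in $x$. The *width* of a rule is the number of its symbols other than $*$. Throughout, rules have width at most $w$.

The *total reward* is $\sum_r|\omega_r|(N-k_r+1)$. We write $\|f\|$ for its minimum over all representations of $f$. Every placement of a rule is itself a rule of length $N$. Hence $\|f\|$ is the least $\ell_1$ norm of the coefficients in a representation of $f$ by indicators of subcubes of codimension at most $w$.

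Let $\chi_A(x)=(-1)^{\sum_{j\in A}x_j}$, and write $f=\sum_Aa_A\chi_A$. Expanding indicators in characters, and characters in indicators, gives
$$\|f\|_\infty\le\sum_A|a_A|\le\|f\|,\qquad \|\chi_A\|\le2^{|A|}\quad(|A|\le w).\tag{1}$$

A *sketch* is a real $m\times2^N$ matrix $\Phi$. A *decoder* is any map, possibly randomized, from $\Phi f$ to a string $\hat x$. Its *regret* on $f$ is $\max f-\mathbb Ef(\hat x)$. We place no limit on computation. The letters $c,C$ denote positive absolute constants that may change from line to line.

### The reweighted Walsh sketch

We use two variables related by $\rho=2u-1$. Suppose that a string $x$ agrees with a placed rule at $a$ fixed bits and disagrees at $b$. Multiplying the Walsh coefficients of degree $j$ of the rule by $\rho^j$, and evaluating at $x$, gives $u^a(1-u)^b$. This leads to the following quantity.

**Definition 1 (Extremal error).** For a real polynomial $q(u)$ of degree at most $w$, let
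$$\|q\|_w=\min\Big\{\sum|c_{ab}|\ :\ q=\sum_{a+b\le w}c_{ab}\,u^a(1-u)^b\Big\}.$$
For an integer $0\le d<w$, let
$$\mathcal E(w,d)=\max\big\{q(1)\ :\ \|q\|_w\le1,\ (u-\tfrac12)^{d+1}\text{ divides }q\big\}.$$

We write $q=\sum_jq_j\rho^j$. As in (1), $\sum_j|q_j|\le\|q\|_w$ and $\|\rho^j\|_w\le2^j$. In particular, $2^{-w}\le\mathcal E(w,d)\le1$.

**Algorithm 1** [Reweighted Walsh sketch]

*Inputs:* a bound $w$ on the width, and a degree $d<w$.

1. Choose $\lambda_0,\dots,\lambda_d$ to minimize the maximum of $|q(1)-\sum_{j\le d}\lambda_jq_j|$ over $q=u^a(1-u)^b$, $a+b\le w$. This linear program does not depend on $N$ or $f$.
2. Take as sketch vector the coefficients $a_A$ with $|A|\le d$.
3. Return a maximizer of $f_\lambda=\sum_{|A|\le d}\lambda_{|A|}a_A\chi_A$.

The sketch has $\binom N{\le d}=\sum_{j\le d}\binom Nj$ rows.

## Theoretical Analysis

### Walsh moments compared with arbitrary matrices

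We first turn a polynomial into an objective centered at a string $z$. Define
$$H_zq=\sum_jq_j\binom Nj^{-1}\sum_{|A|=j}\chi_A(z)\chi_A.$$
Draw $a+b$ distinct positions at random, and consider the rule that requires agreement with $z$ at the first $a$ and disagreement at the others. Expanding its indicator shows that its average is $H_z[u^a(1-u)^b]$. Consequently $\|H_zq\|\le\|q\|_w$. Also, $(H_zq)(z)=q(1)$.

The next lemma moves this objective into the kernel of any small sketch.

**Lemma 1.** Let $N\ge5w$ and $0\le d<w$. Let $\Phi$ have $m$ rows, and let $q$ have degree at most $w$ and be divisible by $(u-\frac12)^{d+1}$. There are functions $g_z$ such that $\Phi(H_zq-g_z)=0$ and, for uniform $z$,
$$\mathbb E_z\|g_z\|^2\le\frac{w\,m\,4^{d+1}}{\binom N{d+1}}\,\|q\|_w^2.$$

*Proof.* Consider the span of the characters with $d<|A|\le w$. Give it the Euclidean norm $|\cdot|$ in which the functions
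$$b_A=2^{-|A|}\binom N{|A|}^{-1/2}\chi_A$$
are orthonormal. By (1), $\sum_A\|b_A\|^2\le w$, so Cauchy–Schwarz gives $\|g\|^2\le w|g|^2$.

Within this space, let $\Pi$ be the projection onto the orthogonal complement of the kernel of $\Phi$. Set $g_z=\Pi H_zq$. The signs $\chi_A(z)$ are orthonormal random variables, so
$$\mathbb E_z|g_z|^2=\sum_Aq_{|A|}^2\,4^{|A|}\binom N{|A|}^{-1}|\Pi b_A|^2.$$
Since $N\ge5w$, the ratio $4^j/\binom Nj$ is nonincreasing for $j\le w$. Finally, $|q_j|\le\|q\|_w$ and $\sum_A|\Pi b_A|^2=\operatorname{rank}\Pi\le m$. ∎

**Theorem 1.** Let $N\ge5w$ and $0\le d<w$.

(i) If $\|f\|\le1$, then $\|f-f_\lambda\|_\infty\le\mathcal E(w,d)$, and Algorithm 1 has regret at most $2\mathcal E(w,d)$. Moreover, $|\lambda_j|\le1+2^j$.

(ii) For every sketch with $m$ rows and every decoder, some real-valued objective with $\|f\|\le1$ has regret at least
$$\mathcal E(w,d)-2^{d+3}\sqrt{w\,m\Big/\binom N{d+1}}.$$

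*Proof.* (i) On the multiples of $\rho^{d+1}$, evaluation at $u=1$ has norm $\mathcal E(w,d)$. By the Hahn–Banach theorem, it extends to a functional $\Psi$ of the same norm on all polynomials of degree at most $w$. The difference $q(1)-\Psi(q)$ depends only on $q_0,\dots,q_d$. Hence the linear program has value at most $\mathcal E(w,d)$, and its solution satisfies
$$\Big|q(1)-\sum_{j\le d}\lambda_jq_j\Big|\le\mathcal E(w,d)\,\|q\|_w.$$
For fixed $x$, apply this to $q=\sum_Aa_A\chi_A(x)\rho^{|A|}$. The observation before Definition 1 gives $\|q\|_w\le\|f\|$. This proves the uniform bound, and the regret bound follows. Taking $q=\rho^j$ bounds $\lambda_j$.

(ii) Apply Lemma 1 to an extremal $q$, and put
$$f_z=\frac{H_zq-g_z}{1+\|g_z\|}.$$
Then $\|f_z\|\le1$, $\Phi f_z=0$ and $\|f_z-H_zq\|_\infty\le2\|g_z\|$. The output $\hat x$ is therefore independent of $z$. For every $x$ we have $\mathbb E_z(H_zq)(x)=q_0=0$. It follows that
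$$\mathbb E\,[f_z(z)-f_z(\hat x)]\ge q(1)-4\,\mathbb E\|g_z\|,$$
and Lemma 1 completes the proof. ∎

For fixed $w$, the best regret thus stays between $\mathcal E(w,d)-o(1)$ and $2\mathcal E(w,d)$ throughout the range $\binom N{\le d}\le m=o(N^{d+1})$. Part (ii) also holds when a deterministic procedure chooses the rows adaptively: apply it to the rows chosen when every answer is zero.

### The critical degree

It remains to estimate $\mathcal E(w,d)$. Recall that $\alpha=2/(3\sqrt3)$.

**Theorem 2.** Let $0\le d<w$ and $\tau=|d-\alpha w|$.

(i) If $d<\alpha w$, then $\mathcal E(w,d)\ge1-Cw^{1/3}/\tau$.

(ii) If $d\ge\alpha w$, then
$$c\exp\big(-C\tau^{3/2}/\sqrt w\big)\le\mathcal E(w,d)\le\exp\big(-c\,\tau^{3/2}/\sqrt w\big).$$

The lower estimates rely on the following lemma, proved in the Supplementary Information, Section 2.

**Lemma 2.** There are absolute constants $k_0,c_0>0$ with the following property. Let $k\ge k_0$ and $L$ be integers with $k^{1/3}\le L\le k$. Let $0\le\beta\le c_0k$ and $w=k+10L$. Then there is a real polynomial $q=p+e$, of degree at most $w$, that vanishes at $\frac12$ to an order greater than $\alpha k+\beta-1$. Here $p$ is a convex combination of $u^k,\dots,u^w$, and
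$$e(1)=0,\qquad\|e\|_w\le C\,\frac{k^{1/3}}L\exp\big(C\beta^{3/2}/\sqrt k\big).$$

*Proof of Theorem 2.* For complex $u$, let $M(u)=\max\{1,|u|,|1-u|\}$. By Definition 1,
$$|q(u)|\le\|q\|_w\,M(u)^w.\tag{2}$$
Consider the lens $\Omega=\{|u|<1,\ |1-u|<1\}$ and the coordinate $s$ given by
$$u=\frac12+\frac{\sqrt3}2\tan\Big(s+\frac\pi6\Big)=\frac{\cos(s-\pi/6)}{\cos(s+\pi/6)},\qquad1-u=\frac{\cos(s+\pi/2)}{\cos(s+\pi/6)}.$$
The identity $|\cos(a+iy)|^2=\cos^2a+\sinh^2y$ shows that $\Omega$ corresponds to the strip $-\pi/3<\operatorname{Re}s<0$. The point $u=1$ corresponds to $s=0$. The function $\phi=\tan(\pi/4+3s/2)$ maps $\Omega$ conformally onto the unit disc and vanishes at $u=\frac12$. Differentiation gives
$$\frac{d\log u}{ds}=\frac{9\alpha}{1+2\cos2s},\qquad\frac{d\log\phi}{ds}=\frac3{\cos3s}.\tag{3}$$
In particular, $\log u=3\alpha s+O(s^3)$ and $\log\phi=3s+O(s^3)$.

*Upper estimate in (ii).* Let $q$ be extremal. By (2) and the Schwarz lemma, $|q|\le|\phi|^d$ on $\Omega$. The function $\log|q/u^w|$ is subharmonic on a fixed disc around $s=0$. On the right half of this disc it is nonpositive, by (2). On the left half it is at most
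$$d\log|\phi|-w\log|u|\le3\tau\operatorname{Re}s+Cw|s|^3.$$
Averaging over the circle $|s|=\sigma$ gives
$$\log q(1)\le-3\tau\sigma/\pi+Cw\sigma^3.$$
Take $\sigma$ to be a small constant times $\sqrt{\tau/w}$.

*Part (i).* We may assume that $\tau/w^{1/3}$ exceeds a large constant. Since $\tau\le\alpha w$, this forces $w$ to be large. Apply Lemma 2 with $L=\lfloor\tau/8\rfloor$, $k=w-10L$ and $\beta=0$. As $10\alpha/8<0.49$, we have $k\ge w/2$ and $\alpha k-1\ge d$. We obtain a multiple $q$ of $(u-\frac12)^{d+1}$ with $q(1)=1$ and
$$q=p+e,\qquad p\in\operatorname{conv}\{u^a:w/2\le a\le w\},\qquad\|e\|_w\le Cw^{1/3}/\tau.\tag{4}$$
Hence $\mathcal E(w,d)\ge1/(1+\|e\|_w)$.

*Lower estimate in (ii).* If $w$ is bounded or $\tau\ge c_0w/4$, use $\mathcal E(w,d)\ge2^{-w}$. Otherwise apply Lemma 2 with
$$L=\lceil w^{1/3}\rceil,\qquad k=w-10L,\qquad\beta=\tau+10\alpha L+1.$$
Then $\alpha k+\beta-1=d$ and $\beta^{3/2}/\sqrt k\le C(1+\tau^{3/2}/\sqrt w)$. The bound $\mathcal E(w,d)\ge1/(1+\|e\|_w)$ again gives the result. ∎

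It follows that, for an absolute constant $\epsilon_0>0$ and $2^{-w}\le\epsilon\le\epsilon_0$, the least degree with $\mathcal E(w,d)\le\epsilon$ is
$$\frac{2w}{3\sqrt3}+\Theta\big(w^{1/3}\log^{2/3}(1/\epsilon)\big),$$
with the convention $\mathcal E(w,w)=0$.

### Positive rewards, few rules and thresholding

Theorem 1(ii) uses rewards of both signs. The experiments of Ref. [1] use positive rewards, and set values below the 85th percentile to zero before sketching. Below the critical degree, neither feature prevents failure.

**Theorem 3.** For every $\epsilon\in(0,1)$ there is $K$ such that the following holds. Suppose that
$$N\ge5w,\qquad0\le d\le\alpha w-Kw^{1/3},\qquad m\le2^{-w}\binom N{d+1}.$$
For every sketch with $m$ rows and every decoder, there is an objective $f$ with at most $m+3$ rules, positive rewards and total reward at most $1$, such that
$$\max f\ge1-\epsilon,\qquad\mathbb Ef(\hat x)\le\epsilon.$$
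Moreover, $f$ vanishes on at least a fraction $1-\epsilon$ of the strings. Thresholding at any percentile of $f$ below $100(1-\epsilon)$ therefore leaves it unchanged.

*Proof.* Put $b=\lceil\log_2(1/\epsilon)\rceil$, $J=\lceil4/\epsilon\rceil$ and $\delta=\epsilon/(8J)$. Taking $K$ large forces $w$ to be large in terms of $\epsilon$.

All our rules will have length $N$ and will require the first $b$ bits to equal $1$. This ensures the last assertion. We can then work on the other $N'=N-b$ bits, with width $w'=w-b$ and the sketch induced by $\Phi$. Note that $N'\ge5w'$ and $\binom{N'}{d+1}\ge2^{-b}\binom N{d+1}$.

Take $q=p+e$ from (4), for width $w'$. For $K$ large, $\|e\|_{w'}\le\delta$, so $\|q\|_{w'}\le2$. Since $2\alpha<1$, Lemma 1 gives
$$\mathbb E_z\|g_z\|^2\le2^{b+4}\,w\,2^{(2\alpha-1)w}\le\delta^2/2.$$
At least half of the centers $z$ thus satisfy $\|g_z\|\le\delta$. A Hamming ball of radius $N'/4$ contains at most a fraction $e^{-N'/8}$ of the cube. We can therefore choose such centers $z_1,\dots,z_J$ at pairwise distances at least $N'/4$.

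Let $p_i=H_{z_i}p$. This is a convex combination of rules with $p_i(z_i)=1$. If $x$ is at distance at least $N'/8$ from $z_i$, then $p_i(x)\le(7/8)^{w'/2}$, because each rule tests at least $w'/2$ distinct random positions. Every $x$ is that far from all centers but at most one. Hence
$$\frac1J\sum_ip_i(x)\le\frac1J+(7/8)^{w'/2}\le\frac\epsilon2\qquad\text{for all }x.\tag{5}$$

Separate the positive and negative rewards of the remainder to write
$$H_{z_i}q-g_{z_i}=p_i+e_i^+-e_i^-.$$
Each of $e_i^+$ and $e_i^-$ has nonnegative rewards, of total at most $2\delta$. Define
$$f_i=\frac{p_i+e_i^++\sum_{j\ne i}e_j^-}{1+\epsilon/4}.$$
Since $2J\delta=\epsilon/4$, each $f_i$ has total reward at most $1$. Also $f_i(z_i)\ge1-\epsilon$ and $f_i\le p_i+\epsilon/4$.

The numerator of $f_i$ differs from $\sum_je_j^-$ by an element of the kernel. All the $f_i$ therefore have the same sketch, and the decoder has the same output distribution $\pi$ on each. By (5), some $i$ satisfies $\mathbb E_\pi f_i\le\epsilon$.

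Finally, consider the sketch, the sum of the rewards, the value at $z_i$ and the mean under $\pi$. These are $m+3$ linear functions of the rewards of $f_i$. By Carathéodory's theorem for cones, a positive combination of at most $m+3$ of its rules gives them the same values. This combination is $f$. ∎

**Corollary 1 (Optimal sketch size).** Fix $\epsilon\in(0,1)$. Let $w$ be sufficiently large and $N\ge5w$. Let $m^*(R)$ be the least number of rows that permits regret at most $\epsilon$ on every objective with at most $R$ rules and total reward at most $1$. There are $m_-$ and $m_+$, independent of $R$, such that
$$\min\{R-3,\,m_-\}\le m^*(R)\le\min\{2R,\,m_+\},$$
$$\log m_\pm=\big(\alpha w+O_\epsilon(w^{1/3})\big)\log(N/w)+O(w).$$
The same bounds hold if the rewards are required to be positive.

*Proof.* For the lower bound, use Theorem 3 with parameter $(1-\epsilon)/3$ and the largest allowed $d$. Theorems 1(i) and 2(ii) give $m_+=\binom N{\le d}$ with $d=\alpha w+O_\epsilon(w^{1/3})$. In both cases, the logarithm of the number of rows is $d\log(N/w)+O(w+\log(N/w))$.

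A Gaussian matrix with $2R$ rows is almost surely injective on each of the finitely many spaces spanned by $2R$ rules. Such a matrix determines every objective with $R$ rules. ∎

Taking $R=\infty$ gives the size announced in the abstract. For $R\le m_-$, locating a good string needs about $R$ rows, and twice that number already identifies the whole objective.

### Specific case: The decoder of MCCO under sampling

Without thresholding, the decoding step analyzed in Ref. [1], called Problem II there, maximizes the empirical surrogate
$$\tilde F(x)=\frac1n\sum_{i=1}^nf(X_i)\,G(X_i,x),\qquad G=\Phi^T\Phi,$$
where the $X_i$ are independent uniform strings. Rescaling Walsh rows produces only nonnegative weights, whereas the $\lambda_j$ may have either sign. The parity $\chi_{[N]}$ of the whole string removes this obstacle.

**Proposition 1.** Let $N\ge5w$, $0\le d<w$, $0<\epsilon<1$ and $m=\binom N{\le d}$. Use the rows
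$$\Phi_A=\chi_A\big(\epsilon^{1/2}+\epsilon^{-1/2}\lambda_{|A|}\chi_{[N]}\big),\qquad|A|\le d.$$
Suppose that $f\ge0$, $\|f\|\le1$ and $n\ge C\,16^dmN/\epsilon^4$. With probability at least $1-2^{-N}$, every maximizer $\hat x$ of $\tilde F$ satisfies
$$f(\hat x)\ge\max f-2\mathcal E(w,d)-4\epsilon-w/N.$$

*Proof.* The characters $\chi_A\chi_{[N]}$ have degree greater than $w$, so they are orthogonal to $f$. Hence
$$\mathbb E\tilde F=\chi_{[N]}f_\lambda+\epsilon\sum_{|A|\le d}a_A\chi_A.$$
By (1) and Theorem 1, this is uniformly within $\mathcal E(w,d)+\epsilon$ of $\chi_{[N]}f$.

The rows are mutually orthogonal, and their entries are bounded by $\Lambda=3\cdot2^d/\sqrt\epsilon$. Thus $|G|\le\Lambda^2m$ and $\mathbb E\,G(X_1,x)^2\le\Lambda^4m$. As in Ref. [1], Bernstein's inequality and a union bound give $\|\tilde F-\mathbb E\tilde F\|_\infty\le\epsilon$ with the stated probability. Since $f\ge\chi_{[N]}f$, on this event
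$$f(\hat x)\ge\max(\chi_{[N]}f)-2\mathcal E(w,d)-4\epsilon.$$
For some bit, the placed rules that fix it have total reward at most $w/N$. Flipping this bit in a maximizer of $f$, if its parity is odd, shows that $\max(\chi_{[N]}f)\ge\max f-w/N$. ∎

## Discussion on truncation and known widths

Reweighting is necessary for the improvement over the exponent $1/2$. Consider
$$f=(1-\epsilon)\,\mathbf 1[x_1=\dots=x_w=1]+\epsilon\,\mathbf 1[x_1=0].$$
Truncation at degree $d\ge1$ keeps the second term. It reduces the first to a function bounded by $\Pr[\mathrm{Bin}(w,\frac12)\le d]$. For $d\le w/2-C\sqrt{w\log(2/\epsilon)}$ this probability is below $\epsilon/2$, so every maximizer of the truncation has value $\epsilon$. When $d/w$ tends to a limit strictly between $\alpha$ and $1/2$, the moments therefore contain enough information, and truncation fails to use it.

The linear growth of the critical degree comes from allowing different widths. Suppose that every rule has width exactly $w$. The conjunction of $w$ bits has a symmetric $\epsilon$-approximation of degree $O(\sqrt{w\log(1/\epsilon)})$ [3]. Dividing its Walsh coefficients by those of the conjunction gives weights $\lambda_j$ that work for all such rules, by symmetry. For fixed $\epsilon$, a sketch with $N^{O(\sqrt w)}$ rows then suffices. Knowing only an upper bound on the widths raises the required degree from $O(\sqrt w)$ to $\alpha w$.

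## Conclusion

We determined the exponent of the smallest fixed linear sketch that approximately maximizes all objectives with rules of width at most $w$. Reweighted Walsh moments of degree $2w/(3\sqrt3)+O(w^{1/3})$ attain it, and no other matrix or decoder improves it. The lower bounds use patterns that span the whole string. The optimal size for short sliding patterns remains open, as does the effect of thresholds that keep an exponentially small fraction of the strings.

## Supplementary Information

Section 1 converts bounds on a polynomial in the complex plane into bounds on $\|\cdot\|_w$. Section 2 uses it to prove Lemma 2. We keep the notation $M,\Omega,s,\phi$ from the proof of Theorem 2.

### 1 A representation on three arcs

Let $\ell_0(u)=1$, $\ell_1(u)=u$ and $\ell_2(u)=1-u$. Let $\Omega_i$ be the region where $|\ell_i|$ is strictly the largest of the three moduli, so that $\Omega_0=\Omega$. On the Riemann sphere, $\Omega_i$ and $\Omega_j$ share a boundary arc $\gamma_{ij}$ joining the two vertices of the lens. On this arc $|\ell_i|=|\ell_j|=M$, and $\theta=\arg(\ell_j/\ell_i)$ runs over an interval of length $2\pi/3$. In particular, $\gamma_{01}=\{e^{i\theta}:|\theta|\le\pi/3\}$.

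**Lemma S1.** Every complex polynomial $q$ of degree at most $w$ satisfies
$$q=\sum_{i<j}\sum_{a=0}^wc_{ija}\,\ell_i^{w-a}\ell_j^a,\qquad c_{ija}=\pm\frac1{2\pi}\int_{\gamma_{ij}}\frac q{\ell_i^{w-a}\ell_j^a}\,d\theta,$$
where the sign depends only on the orientation of the arc.

*Proof.* Fix $u\in\Omega_0$ and put
$$K_j(v)=\frac{q(v)}{v-u}\Big(\frac{\ell_j(u)}{\ell_j(v)}\Big)^{w+1}.$$
The integral of $K_0$ around $\partial\Omega_0$ is $2\pi\sqrt{-1}\,q(u)$. For $j=1,2$, the integral of $K_j$ around $\partial\Omega_j$ is zero, because $K_j$ is holomorphic there and is $O(|v|^{-2})$ at infinity. In the sum of these three integrals, each arc occurs twice with opposite orientations. Since
$$\frac{\ell_i(u)}{\ell_i(v)}-\frac{\ell_j(u)}{\ell_j(v)}=\pm\frac{v-u}{\ell_i(v)\ell_j(v)},$$
factoring the difference of powers gives
$$K_i(v)-K_j(v)=\pm\frac{q(v)}{\ell_i(v)\ell_j(v)}\sum_{a=0}^w\frac{\ell_i(u)^{w-a}\ell_j(u)^a}{\ell_i(v)^{w-a}\ell_j(v)^a}.$$
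On the arc, $dv/(\ell_i\ell_j)=\pm\,d\log(\ell_j/\ell_i)=\pm\sqrt{-1}\,d\theta$. This proves the identity on $\Omega_0$, and hence everywhere. ∎

Every monomial in this representation is one of those allowed in Definition 1.

### 2 Construction of the extremal polynomials

We use the one-variable case of Hörmander's estimate [13, Theorem 4.4.2]. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}\,dA<\infty$, then $\bar\partial h=g$ has a solution with
$$\int|h|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\,dA(\zeta)\le\int|g|^2e^{-\varphi}\,dA(\zeta).\tag{S1}$$

*Proof of Lemma 2.* Put $r=k^{-1/3}$ and $B=\exp(C\beta^{3/2}/\sqrt k)$. The constant in $B$ may increase during the proof.

**Step 1: a subharmonic weight.** Define $U=\alpha\log|\phi|$ on $\Omega$, and $U=\log M$ elsewhere. Then $U\le\log M$, and $U$ is continuous except at $\frac12$. In a fixed neighborhood of $u=1$,
$$\big|U-\log|u|\big|\le C\,|\operatorname{Re}s|\,|s|^2.\tag{S2}$$
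Indeed, the difference vanishes for $\operatorname{Re}s\ge0$. For $\operatorname{Re}s<0$, its gradient is $O(|s|^2)$ by (3).

Let $\psi_0=kU+\beta\,\mathbf 1_\Omega\log|\phi|$. It is subharmonic inside $\Omega$ and outside $\overline\Omega$. Parametrize $\gamma_{01}$ by $s=iy$. On this arc, the measure $\Delta\psi_0/(2\pi)$ has density, with respect to $dy/(2\pi)$, equal to the jump of the normal derivative. By (3), this jump is
$$\frac{9\alpha k}{1+2\cosh2y}-\frac{3(\alpha k+\beta)}{\cosh3y}\ \ge\ \frac3{\cosh3y}\Big(\frac{\alpha ky^2}2-\beta\Big).\tag{S3}$$
The inequality follows from
$$\frac{3\cosh3y}{1+2\cosh2y}=\cosh y\;\frac{6\cosh2y-3}{1+2\cosh2y}\ge\cosh y\ge1+\frac{y^2}2.$$
The symmetry $u\mapsto1-u$ gives the same density on $\gamma_{02}$.

We now correct its negative part. Let $\sigma=\sqrt{6\beta/(\alpha k)}$, and choose $c_0$ so that $\cosh6\sigma\le2$. On each of the two arcs, let $\nu$ have density $3\beta$ for $|y|\le\sigma$, density $-3\beta$ for $\sigma<|y|\le2\sigma$, and density zero elsewhere. The right side of (S3) is at least $-3\beta$, $3\beta$ and $0$ in these three ranges. Adding $\nu$ therefore makes the density nonnegative.

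The potential $\xi(u)=\int\log|u-v|\,d\nu(v)$ is continuous, and
$$|\xi|\le C\beta\sigma\le C\beta^{3/2}/\sqrt k.$$
For $\beta=0$ this is immediate. Otherwise, each of the two pieces of $\nu$ has total mass zero and density $O(\beta)$ on an arc of length $O(\sigma)$. Within distance $C\sigma$ of that arc, replace the kernel by $\log(|u-v|/\sigma)$ and integrate its absolute value. Farther away, the kernel has bounded oscillation on the arc.

Thus $\psi=\psi_0+\xi$ is subharmonic except possibly at the two vertices of the lens. It is continuous at these points, so it is subharmonic on $\mathbb C$.

**Step 2: a polynomial with the required zero.** Use the variable $\zeta=(u-1)/r$. By (S2) and $kr^3=1$, on $|\zeta|\le1$ we have
$$\big|\psi-k\log|u|\big|\le C(1+\beta r+\beta\sigma)\le C\big(1+\beta^{3/2}/\sqrt k\big).$$
Let $\kappa(\zeta)$ be a fixed smooth cutoff, supported in the unit disc and equal to $1$ for $|\zeta|\le\frac12$. Apply (S1) with
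$$g=u^k\,\bar\partial\kappa,\qquad\varphi=2\psi+2\log|\zeta|.$$
Its right side is at most $CB^2$, and $Q=\kappa u^k-h$ is entire. Near $\zeta=0$, the function $h$ is holomorphic and $|h|^2/|\zeta|^2$ is integrable. Hence $h$ vanishes there, and $Q=1$ at $u=1$. Moreover,
$$\int|Q|^2e^{-2\psi}(1+|\zeta|^2)^{-3}\,dA(\zeta)\le CB^2.\tag{S4}$$
Near $u=\frac12$, the weight $e^{-2\psi}$ is comparable to $|u-\frac12|^{-2(\alpha k+\beta)}$. So $Q$ vanishes there to an order greater than $\alpha k+\beta-1$.

Since $\psi\le kU+C\beta\sigma$, inequality (S4) also holds with $kU$ in place of $\psi$. We draw two pointwise estimates from this.

First, $M^k$ varies by a bounded factor on any disc of radius $1/k$ in the variable $u$. Such a disc has radius $r^2$ in the variable $\zeta$. The mean value inequality, together with $U\le\log M$, gives
$$|Q(u)|\le CB\,r^{-2}(1+|\zeta|)^3M(u)^k\le CB\,r^{-5}M(u)^{k+3}.\tag{S5}$$
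Thus $Q$ is a polynomial of degree at most $k+3$.

Second, let $|\theta|\le\theta_0$, where $\theta_0$ is a small absolute constant, and put $D=1+|\theta|/r$. On the disc $|u-e^{i\theta}|\le r/D^2$ we have $|s|\le CrD$ and $|\operatorname{Re}s|\le Cr/D^2$. By (S2), $|kU-k\log|u||\le C$ there. In the variable $\zeta$, this disc has radius $D^{-2}$, and $Qu^{-k}$ has $L^2$ norm at most $CBD^3$ on it. Cauchy's estimate for the derivative shows that $V(\theta)=Q(e^{i\theta})e^{-ik\theta}$ satisfies
$$V(0)=1,\qquad|V'(\theta)|\le CB\,r^{-1}(1+|\theta|/r)^7\quad(|\theta|\le\theta_0).\tag{S6}$$

**Step 3: localization at $u=1$.** Define
$$P(u)=\Big(\frac{1+u+\dots+u^{L-1}}L\Big)^{10},\qquad p=u^kP,\qquad e=(Q-u^k)P.$$
The polynomial $q=p+e=QP$ has the required zero, and its degree is at most $k+3+10(L-1)\le w$. Also, $p$ is a convex combination of $u^k,\dots,u^w$, and $e(1)=0$.

We bound the coefficients that Lemma S1 assigns to $e$. Let $\eta(\theta)$ be a fixed smooth cutoff on $\gamma_{01}$, supported in $|\theta|\le\theta_0$ and equal to $1$ for $|\theta|\le\theta_0/2$. Split each integral over $\gamma_{01}$ into its parts with weights $\eta$ and $1-\eta$.

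On the other two arcs, and on the support of $1-\eta$, we have $|u-1|\ge cM(u)$. Summing the geometric series gives $|P|\le CL^{-10}M^{10(L-1)}$ there. By (S5), $|e|/M^w\le CB\,r^{-5}L^{-10}$. There are $3(w+1)\le Cr^{-3}$ coefficients, and $Lr\ge1$. These parts therefore contribute at most
$$CB\,r^{-8}L^{-10}\le\frac{CB}{Lr}$$
to the sum of the absolute values of the coefficients.

The remaining parts are, up to sign and a shift of the index by $k$, Fourier coefficients of the smooth periodic function
$$W(\theta)=\eta(\theta)\,(V(\theta)-1)\,P(e^{i\theta}).$$
From (S6) and $1/r\le L$, for $|\theta|\le\theta_0$,
$$|V-1|\le\frac{CB}{Lr}(1+L|\theta|)^8,\qquad\frac{|V'|}L\le\frac{CB}{Lr}(1+L|\theta|)^7.$$
In the same range, $|P|\le C(1+L|\theta|)^{-10}$ and $|dP/d\theta|\le CL(1+L|\theta|)^{-9}$. Hence
$$|W|+\frac{|W'|}L\le\frac{CB}{Lr}\,\frac1{1+L|\theta|}.$$
Cauchy–Schwarz and Parseval's identity now give
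$$\sum_{a\in\mathbb Z}|\widehat W(a)|\le\Big(\sum_{a\in\mathbb Z}\frac1{1+a^2/L^2}\Big)^{1/2}\Big(\|W\|_2^2+\frac{\|W'\|_2^2}{L^2}\Big)^{1/2}\le C\sqrt L\cdot\frac B{Lr\sqrt L}=\frac{CB}{Lr}.$$

We have represented $e$ by the monomials of Definition 1, with complex coefficients of total absolute value at most $CBk^{1/3}/L$. Taking real parts of the coefficients preserves this bound, the polynomial $p$, the equality $e(1)=0$ and the zero of $q$ at $\frac12$. This proves Lemma 2. ∎
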